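\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\cc}{\mathcal C}
\newcommand{\cd}{\mathcal D}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\ch}{\mathcal H}
\newcommand{\ci}{\mathcal I}
\newcommand{\cl}{\mathcal L}
\newcommand{\cp}{\mathcal P}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
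\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Converse Uniqueness Theorems]{Converse Uniqueness Theorems for Multidimensional Mean Field Games with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We fix the interaction of a mean field game on $\R^d$, $d\ge2$, given by a running and a terminal coupling that are Lipschitz in the law. We ask when the equilibrium is unique for every horizon, additive noise level, initial law, regime switching chain and private cost. For bounded couplings and quadratic control cost, this happens if and only if both couplings are Lasry--Lions monotone. For couplings convex in the state and convex private costs, it happens if and only if both are displacement monotone. Two regimes and one switch suffice for the necessity. In the first result the switch cannot be dispensed with. Without switching, and for a differentiable terminal coupling alone, the exact condition is the nonnegativity of a family of determinants, which is strictly weaker than monotonicity. In particular, some games have a unique equilibrium under every deterministic schedule of their regimes and several equilibria when the switch is random.
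\end{abstract}
\maketitle

\section{Introduction}
Mean field games (MFGs), introduced in \cite{HMC,LL}, describe large populations of small interacting players. They give a definite prediction only when the equilibrium is unique. In a regime switching MFG the coefficients are modulated by a finite state Markov chain, which acts as a common noise. Wang and Chakraborty \cite{WC} study such games together with their $N$-player versions. Using the forward--backward theory of \cite{RNY}, they obtain a unique mean field equilibrium when the costs are convex and their convexity dominates the dependence on the population. Finite state games with common shocks are treated in \cite{NS}. This paper determines how much has to be assumed about the interaction for a uniqueness theorem of this kind to hold.

Two conditions underlie most of the global theory. The first is Lasry--Lions monotonicity \cite{LL,CDL,CDLL}. The second is displacement monotonicity \cite{Ahuja,GMMZ}, which belongs to the convex framework of \cite{CD13} that is adopted in \cite{WC}. Each is a condition on the interaction alone, so it need not be checked again when the horizon, the noise or the players' private costs change. Further sufficient conditions have been found in \cite{CP,GM,MZ} and, for finite state games, in \cite{CDF}. In the other direction there are particular games with several equilibria \cite{BF,BC,Cirant,AM}. These works leave open whether the two classical conditions are limitations of the method. Could a weaker condition on the interaction give the same conclusion? We show that it could not.

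We call \emph{environment} everything in the model except the interaction: the horizon, the chain, the noise level, the initial law and the private costs. Our results are the following. The necessity statements require $d\ge2$.

\smallskip\noindent
{\bf Lasry--Lions monotonicity is necessary.} Let the running coupling $F$ and the terminal coupling $G$ be bounded and Lipschitz, with Lipschitz gradients. There is exactly one equilibrium in every environment with quadratic control cost if and only if $F$ and $G$ are monotone (Theorem~\ref{thm:LL}). \emph{(i) Running couplings:} any violation of monotonicity by $F$, however slight, produces two equilibria at any prescribed noise level, for a suitable horizon and suitable time-dependent private costs. \emph{(ii) Terminal couplings:} any violation by $G$ produces two equilibria at a small noise level, with two time-homogeneous regimes and a single switch of any prescribed probability in $(0,1)$.

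\smallskip\noindent
{\bf Without switching the exact condition is weaker.} Suppose also that $F=0$ and that $G$ has a bounded Lipschitz derivative in the law. Uniqueness in all quadratic environments without switching is then equivalent to the nonnegativity of the determinants of certain matrices of second differences (Theorem~\ref{thm:det}). Monotonicity asks that the same matrices define nonnegative quadratic forms. Common noise is often studied as a way to restore uniqueness \cite{Foguen,Delarue}. For every coupling that lies between these two conditions, one random switch can destroy it.

\smallskip\noindent
{\bf Displacement monotonicity is necessary in the convex framework.} Let $F$ and $G$ be convex in the state, with Lipschitz gradients. There is exactly one equilibrium in every environment with convex private costs if and only if both are displacement monotone (Theorem~\ref{thm:disp}).

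\smallskip
The difficulty is that a failure of monotonicity is a statement about a population average. It says that a move from one distribution to another becomes more attractive \emph{on average} when everybody makes it. Some players may find that it becomes less attractive, and they will not follow. We use the random switching time to remove these differences. Each player commits to one of two routes. Along the routes the players exchange places cyclically, and the switch stops them. At the time of commitment, every player's expected incentive is therefore the population average. Most of the work consists in producing such routes from a potential, or from a jointly convex Lagrangian, in the original state space and with nondegenerate noise. We must also obtain exact equilibria adapted to the chain, although compactness arguments with common noise usually give only weak ones \cite{CDL}.

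The sufficiency of the two monotonicity conditions is an adaptation of known arguments \cite{LL,Ahuja,PW}. To our knowledge, the necessity statements and the determinant criterion are new. The form of our question is borrowed from converse Lyapunov theorems for switched systems \cite{DM} and converse passivity theorems \cite{KS}. The determinant criterion is an infinite dimensional relative of the theorem of Gale and Nikaid\^o \cite{GN}. Our theorems concern uniqueness in all environments of a class; in one given environment, uniqueness can hold for other reasons. Unlike \cite{WC}, we do not let the law enter the dynamics.

\emph{Structure and Organization of the Paper.} Section~\ref{sec:setup} describes the game and reduces environments with one switch to a deterministic fixed point problem. Section~\ref{sec:LL} treats Lasry--Lions monotonicity, Section~\ref{sec:det} games without switching, and Section~\ref{sec:convex} the convex framework.

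\begin{notation}\ 
\begin{enumerate}[label={(N\arabic*)}]
\item $\cp$ is the set of probability measures on $\R^d$, and $\cp_q$ consists of those with finite $q$-th moment. $M_1(\mu)$ is the first absolute moment and $W_1$ the Wasserstein distance.
\item $d_{BL}(\mu,\nu)=\sup\{\int\varphi\,d(\mu-\nu):|\varphi|\le1,\ \Lip\varphi\le1\}$. This is at most $W_1(\mu,\nu)$ and at most the total variation norm $\|\mu-\nu\|_{TV}$. Relative entropy is denoted by $\ch$.
\item $\|x\|$ is the supremum norm of a path, and $\dd(\nu,\nu')=\sup_tW_1(\nu_t,\nu'_t)$ for flows of measures. $\WW_x$ is the law of $x+\si W$. The symbol $\nabla$ refers to the state variable.
\end{enumerate}
\end{notation}

\section{Regime Switching Mean Field Game with a Prescribed Interaction}\label{sec:setup}

\subsection{The game}
Let $I$ be a finite state Markov chain with generator $(q_{ij})$ and a deterministic initial state. Let $W$ be a $d$-dimensional Brownian motion and let $X_0$ have law $m_0\in\cp_2$. These three are independent and generate the filtration $(\cf_t)$, while $I$ alone generates $(\cf^I_t)$. Let $\mathbb A$ be the Hilbert space of square integrable progressively measurable controls with values in $\R^d$. Given $\si>0$ and an $(\cf^I_t)$-adapted flow $\mu$, a player has the dynamics and cost
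\begin{gather*}
dX_t=\al_t\,dt+\si\,dW_t,\\
J(\al;\mu)=\E\Big[\int_0^T\big(L(t,X_t,\al_t,I_t)+F(X_t,\mu_t)\big)dt+h(X_T,I_T)+G(X_T,\mu_T)\Big].
\end{gather*}

\begin{definition}
A control $\al\in\mathbb A$ is an equilibrium if it minimizes $J(\cdot\,;\mu)$ for the flow $\mu_t=\cl(X_t\mid\cf^I_t)$ that it generates.
\end{definition}

This is the notion used in \cite{WC}. We fix $(F,G)$ and let the remaining data vary.

\begin{definition}
An environment is a tuple $(T,I,\si,m_0,L,h)$. It is \emph{without switching} if $I$ is constant.
\begin{enumerate}[label=(\roman*)]
\item It is \emph{quadratic} if $L=\frac12|\al|^2+V(t,x,i)$, where $V$ and $h$ are bounded Borel functions that are Lipschitz in $x$, uniformly in the other variables.
\item It is \emph{convex} if $L$ is continuous, $L$ and $h$ have uniformly Lipschitz gradients in $(x,\al)$, and both $h$ and $L-\delta|\al|^2$ are convex in $(x,\al)$ for some $\delta>0$.
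\end{enumerate}
\end{definition}

\subsection{Assumptions}
We use one set of assumptions for each class of environments.

\begin{hypothesis}\label{hyp:B}
For $\Phi=F,G$, the functions $\Phi$ and $\nabla\Phi$ are bounded and Lipschitz on $\R^d\times(\cp,d_{BL})$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:C}
For $\Phi=F,G$, the function $\Phi(\cdot,\mu)$ is convex, $\nabla\Phi$ is Lipschitz on $\R^d\times(\cp_1,W_1)$, and $\Phi(0,\mu)=0$.
\end{hypothesis}

The last requirement is a normalization, since a function of $\mu$ alone does not affect best responses. We always pair quadratic environments with Hypothesis~\ref{hyp:B} and convex ones with Hypothesis~\ref{hyp:C}.

\begin{definition}
A coupling $\Phi$ is \emph{monotone} if, for all $\mu,\mu'$,
\[\int\big(\Phi(x,\mu)-\Phi(x,\mu')\big)\,(\mu-\mu')(dx)\ge0.\]
It is \emph{displacement monotone} if, for all square integrable random variables $\xi,\xi'$,
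\[\E\big[\big(\nabla\Phi(\xi,\cl(\xi))-\nabla\Phi(\xi',\cl(\xi'))\big)\cdot(\xi-\xi')\big]\ge0.\]
\end{definition}

\subsection{Best responses in quadratic environments}
A \emph{random cost} is a pair $\mathbf c=(c,\gamma)$, where $c_t(x)$ is $(\cf^I_t)$-progressive, $\gamma(x)$ is $\cf^I_T$-measurable, and both are uniformly bounded and uniformly Lipschitz in $x$. We need the following verification result.

\begin{lemma}\label{lem:BR}
Let $\la\ge0$ and let $\mathbf c$ be a random cost. The functional
\begin{equation}\label{eq:Jc}
\al\mapsto\E\Big[\int_0^Te^{-\la t}\big(\tfrac12|\al_t|^2+c_t(X_t)\big)dt+e^{-\la T}\gamma(X_T)\Big]
\end{equation}
has a unique minimizer, which is bounded by $R=T\Lip c+\Lip\gamma$. Let $P$ and $P^\al$ be the laws of $(X,I)$ under the minimizer and under $\al$. Then the cost of $\al$ exceeds the minimum by at least $e^{-\la T}\si^2\ch(P^\al\mid P)$. If $\la=0$ and there is no switching, the optimal law of $X$ given $X_0=x_0$ is proportional to
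\begin{equation}\label{eq:gibbs}
\exp\Big(-\si^{-2}\Big(\int_0^Tc_t(x_t)\,dt+\gamma(x_T)\Big)\Big)\,\WW_{x_0}(dx).
\end{equation}
\end{lemma}

\begin{proof}
Write $c$ and $\gamma$ as Borel functions of the finite list $\omega$ of past jumps of $I$. Let $H_R(p)=\sup_{|\al|\le R}(-\al\cdot p-\frac12|\al|^2)$. For each list $\omega$ ending in state $i$, and for $t$ after its last jump, consider
\[
-\partial_tu^\omega-\tfrac{\si^2}2\Delta u^\omega+H_R(\nabla u^\omega)+\la u^\omega=c^\omega+\sum_{j\ne i}q_{ij}\big(u^{(\omega,(t,j))}-u^\omega\big),\qquad u^\omega(T)=\gamma^\omega .
\]
Since $H_R$ is Lipschitz, Duhamel's formula defines a contraction on Borel families bounded in $W^{1,\infty}(\R^d)$, for a norm with an exponential weight in time. Each $u^\omega$ solves a heat equation with bounded source, so it lies in $W^{1,2}_{q,\rm loc}$ for all finite $q$. The It\^o--Krylov formula, applied between jumps, identifies $u$ as the value function for controls bounded by $R$. Using the same control from two initial points gives $|\nabla u|\le R$. Hence $H_R(\nabla u)=\frac12|\nabla u|^2$.

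The same formula now shows, for every $\al\in\mathbb A$, that \eqref{eq:Jc} equals
\[\E[u_0(X_0)]+\tfrac12\E\int_0^Te^{-\la t}|\al_t+\nabla u_t(X_t)|^2dt.\]
Given the path of $I$, the equation with the bounded drift $-\nabla u$ has a unique strong solution \cite{Ver}. This gives the minimizer. By Girsanov's theorem, $2\si^2\ch(P^\al\mid P)\le\E\int_0^T|\al_t+\nabla u_t(X_t)|^2dt$. Finally, \eqref{eq:gibbs} follows from the substitution $e^{-u/\si^2}$ and the Feynman--Kac formula.
\end{proof}

\subsection{Environments with a single switch}
All our counterexamples have the following form. The chain starts in state $0$ and jumps, at an exponential time $\tau$ of rate $\la\ge0$, to an absorbing state $1$. In that state $L=\frac12|\al|^2$ and $h=0$. If $\la>0$ we require $\si\le1$ and $T\le T_0$, with $T_0$ as in the next lemma. We call this a \emph{single switch environment}. For $\la=0$ there is no switching.

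\begin{lemma}\label{lem:short}
Assume Hypothesis~\ref{hyp:B} or~\ref{hyp:C}. There are $T_0\in(0,1]$ and $C$, depending only on $d$, $F$ and $G$, with the following property for $T\le T_0$ and $\si\le1$. For each $(t,\nu)\in[0,T]\times\cp_1$, the game played on $[t,T]$ in regime $1$ from the law $\nu$ has an equilibrium flow $\mu^{t,\nu}$. The optimal cost $U(t,x,\nu)$ of a player who starts at $x$ and faces this flow satisfies
\[
|U(t,x,\nu)-G(x,\nu)|\le C\sqrt T R^2,\qquad |U(t,x,\nu)-U(t,x',\nu')|\le CR\big(|x-x'|+W_1(\nu,\nu')\big).
\]
Under Hypothesis~\ref{hyp:B} one may take $R=1$. Under Hypothesis~\ref{hyp:C}, $R$ is one plus the sum of the norms and first moments of the arguments, and $U$ is convex in $x$. The flow, the optimal control and $U$ are Borel functions of $(t,x,\nu)$.
\end{lemma}

\begin{proof}
Fix $x$ and a flow $m\in C([t,T];\cp_1)$. For small $T$ the cost is strongly convex in $\al$, because $\nabla F$ and $\nabla G$ are Lipschitz. Its minimizer is the solution of
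\[\al_s=-\E\Big[\nabla G(X_T,m_T)+\int_s^T\nabla F(X_r,m_r)\,dr\,\Big|\,\cf_s\Big].\]
For small $T$ the right side is a contraction for the norm $N(\al)=\sup_s\|\al_s\|_{L^2}$. Consequently
\[N(\al)\le C\big(1+|x|+\sup_sM_1(m_s)\big),\qquad N(\al-\al')\le C\big(|x-x'|+\dd(m,m')\big),\]
where primes refer to a second set of data. Thus
\[\sup_s\|X_s-X'_s\|_{L^2}\le(1+CT)|x-x'|+CT\,\dd(m,m').\]
After integration in $x$ against $\nu$, the map from $m$ to the flow of optimal laws is a contraction. Its fixed point satisfies $\dd(\mu^{t,\nu},\mu^{t,\nu'})\le CW_1(\nu,\nu')$ and $\sup_sM_1(\mu^{t,\nu}_s)\le C(1+M_1(\nu))$.

It follows that $N(\al)\le CR$; under Hypothesis~\ref{hyp:B} this is immediate from the bound on the gradients. Hence $\|X_s-x\|_{L^2}+W_1(\mu^{t,\nu}_s,\nu)\le C\sqrt TR$, which gives the first estimate. The second follows by using the optimal control for $(x,\nu)$ in the problem for $(x',\nu')$, and conversely. Under Hypothesis~\ref{hyp:C} the cost is jointly convex in $(x,\al)$, so $U$ is convex in $x$. Measurability holds because all objects are limits of Picard iterations.
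\end{proof}

For a continuous path $x$ and a flow $\nu\in C([0,T];\cp_1)$, set
\[
\cc(x,\nu)=\int_0^Te^{-\la t}\big(F(x_t,\nu_t)+\la U(t,x_t,\nu_t)\big)dt+e^{-\la T}G(x_T,\nu_T).
\]
The \emph{reduced problem} is to minimize, over controls adapted to $(X_0,W)$,
\begin{equation}\label{eq:J0}
J^0(\al;\nu)=\E\Big[\int_0^Te^{-\la t}L(t,X_t,\al_t,0)\,dt+e^{-\la T}h(X_T,0)+\cc(X,\nu)\Big].
\end{equation}
It has a unique minimizer, by Lemma~\ref{lem:BR} in the quadratic case and by strong convexity in the convex case. Let $\mathcal B(\nu)$ be the flow of its marginal laws.

\begin{proposition}\label{prop:fix}
Consider a single switch environment that is quadratic or convex. If $\mathcal B$ maps each of two disjoint closed $\dd$-balls into itself, the game has at least two equilibria.
\end{proposition}

\begin{proof}
On each ball the minimizers of \eqref{eq:J0} are bounded in $\mathbb A$, by Lemma~\ref{lem:BR} or by strong convexity. The flows $\mathcal B(\nu)$ therefore have bounded second moments and are uniformly H\"older in time. They form a relatively compact set.

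By Lemma~\ref{lem:short}, the minimizer for $\nu'$ is $C\dd(\nu,\nu')$-optimal for $\nu$. In the convex case it is then close to the minimizer for $\nu$ in $\mathbb A$. In the quadratic case the two laws are close in total variation, by Lemma~\ref{lem:BR} and Pinsker's inequality, and hence in $\dd$ by the moment bound. So $\mathcal B$ is continuous. Schauder's theorem gives a fixed point $\nu$ in each ball.

Put $\mu_t=\nu_t$ for $t<\tau$ and $\mu_t=\mu^{\tau,\nu_\tau}_t$ for $t\ge\tau$. Any $\al\in\mathbb A$ agrees before $\tau$ with a control $\al^0$ adapted to $(X_0,W)$. On $\{\tau\le T\}$, its conditional cost after $\tau$ is at least $U(\tau,X_\tau,\nu_\tau)$, with equality for the control of Lemma~\ref{lem:short}. Integration in $\tau$ gives $J(\al;\mu)\ge J^0(\al^0;\nu)$, with equality for that continuation. It is therefore optimal to use the minimizer of \eqref{eq:J0} until $\tau$ and the control of Lemma~\ref{lem:short} afterwards. The conditional law of the resulting state is $\mu$. The two equilibria so obtained differ on $\{\tau>T\}$, which has positive probability.
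\end{proof}

We identify paths on $[0,T]$ with paths on $[0,1]$ through $t=Ts$. For a probability measure $\varpi$ on $[0,1]$ and $\ell\ge0$, write
\[\cc_{\Phi,\varpi}(x,\nu)=\int\Phi(x_s,\nu_s)\,\varpi(ds),\qquad \varpi_\ell=\ell e^{-\ell s}ds+e^{-\ell}\delta_1 .\]
The definition of $\cc$ and Lemma~\ref{lem:short} give
\begin{align}
\cc(x,\nu)&=T\,\cc_{F,ds}(x,\nu)+G(x_1,\nu_1)&&\text{if }\la=0,\label{eq:CF}\\
\cc(x,\nu)&=\cc_{G,\varpi_\ell}(x,\nu)+O(\sqrt T)&&\text{if }\la T=\ell,\ T\le T_0,\ \si\le1.\label{eq:CG}
\end{align}
The error is uniform in $\si$. It is uniform in $(x,\nu)$ under Hypothesis~\ref{hyp:B}, and uniform on bounded sets under Hypothesis~\ref{hyp:C}.

\section{Quadratic Environments and Lasry--Lions Monotonicity}\label{sec:LL}
Hypothesis~\ref{hyp:B} is in force in this section.

\subsection{Unique solvability under monotonicity}
\begin{proposition}\label{prop:suff}
If $F$ and $G$ are monotone, every quadratic environment has exactly one equilibrium.
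\end{proposition}

\begin{proof}
For random costs and differences of adapted flows, put
\[\langle\mathbf c,\mu\rangle=\E\Big[\int_0^T\!\!\int c_t\,d\mu_t\,dt+\int\gamma\,d\mu_T\Big],\qquad \|\mu\|_*^2=\E\Big[\int_0^T\|\mu_t\|_{TV}^2dt+\|\mu_T\|_{TV}^2\Big].\]
Define $\|\mathbf c\|_*$ in the same way with the supremum norm in $x$. Let $\mu,\mu'$ be the conditional laws of the best responses to $\mathbf c,\mathbf c'$. Test each minimizer in the other problem and add the results. Lemma~\ref{lem:BR} and Pinsker's inequality, applied conditionally on $\cf^I_t$, yield
\begin{equation}\label{eq:stab}
\frac{\si^2}{2(T+1)}\|\mu-\mu'\|_*^2\le\si^2\ch(P'\mid P)\le-\langle\mathbf c-\mathbf c',\mu-\mu'\rangle .
\end{equation}

Let $\mathbf f(\mu)$ be the random cost $(F(\cdot,\mu_t),G(\cdot,\mu_T))$. The map $\mathbf f$ is Lipschitz for $\|\cdot\|_*$. Call $\theta\ge0$ solvable if, for every $\mathbf c$, exactly one flow $\mu=S_\theta(\mathbf c)$ is the best response to $\mathbf c+\theta\mathbf f(\mu)$. The value $0$ is solvable. If $\theta$ is solvable, then \eqref{eq:stab} and monotonicity show that $S_\theta$ is Lipschitz with constant $2(T+1)\si^{-2}$. Hence $\mu\mapsto S_\theta(\mathbf c+\ep\mathbf f(\mu))$ is a contraction for all $\ep$ below a threshold that depends on neither $\theta$ nor $\mathbf c$. So $\theta+\ep$ is solvable. We reach $\theta=1$ in finitely many steps, and take $\mathbf c=(V(t,\cdot,I_t),h(\cdot,I_T))$.
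\end{proof}

\subsection{Track games}
To prove the converse we first turn a violation of monotonicity into a finite game with two strict equilibria. We then realize this finite game by private costs.

\begin{definition}
A \emph{track game} for $(\Phi,\varpi)$ has finitely many types $k$. Type $k$ has a weight $m_k>0$, tolls $b_k^\pm\in\R$, and a smooth embedding $z_k:[-1,1]\to\R^d$. The weights sum to one and the embeddings have disjoint images. The two routes of type $k$ are $z_k^\pm(s)=z_k(\pm s)$, $s\in[0,1]$. A profile of signs $a=(a_k)$ generates the flow $\nu^a_s=\sum_km_k\delta_{z_k^{a_k}(s)}$. It is a \emph{strict equilibrium} if, for all $k$,
\[\cc_{\Phi,\varpi}(z_k^{a_k},\nu^a)+b_k^{a_k}<\cc_{\Phi,\varpi}(z_k^{-a_k},\nu^a)+b_k^{-a_k}.\]
\end{definition}

For $d\ge2$, any finite list of distinct points can be carried to any other list of distinct points of the same length by a diffeomorphism of $\R^d$. Applying this to points on parallel segments, we see that disjoint tracks can be drawn through prescribed distinct points in a prescribed order. Their speeds can then be chosen freely.

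Suppose two profiles generate flows $\nu^+,\nu^-$ and give type $k$ the signs $+$ and $-$ respectively. Its tolls can be chosen so that the strict inequality holds at both profiles exactly when
\begin{equation}\label{eq:cross}
\Delta_k:=\cc_{\Phi,\varpi}(z_k^+,\nu^+)-\cc_{\Phi,\varpi}(z_k^-,\nu^+)-\cc_{\Phi,\varpi}(z_k^+,\nu^-)+\cc_{\Phi,\varpi}(z_k^-,\nu^-)<0.
\end{equation}

\begin{lemma}\label{lem:carousel}
Let $d\ge2$ and let $\varpi$ be $ds$ or $\varpi_\ell$ with $\ell>0$. If $\Phi\in\{F,G\}$ is not monotone, some track game for $(\Phi,\varpi)$ has two strict equilibria.
\end{lemma}

\begin{proof}
By approximation, monotonicity fails for two measures $\mu^\pm=\frac1n\sum_{k\in\mathbb Z/n\mathbb Z}\delta_{x_k^\pm}$. With $D=\Phi(\cdot,\mu^+)-\Phi(\cdot,\mu^-)$, this means
\[\frac1n\sum_k\big(D(x_k^+)-D(x_k^-)\big)=-\kappa<0.\]
Fix $\ep>0$. Choose disjoint closed intervals $E_1,\dots,E_n\subset(0,1)$ of equal $\varpi$-measure that miss at most $\ep$ of the mass of $(0,1)$. Take $n$ types of equal weight. Draw their tracks so that
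\[|z_k^\pm(s)-x_{k+l}^\pm|\le\ep\quad\text{for }s\in E_l,\qquad |z_k^\pm(1)|\le\ep.\]
This is possible because the points to be visited can be made distinct by small perturbations.

Let $\nu^\pm$ be the flows of the two constant profiles. On $E_l$ they are within $\ep$ of $\mu^\pm$, since $k\mapsto k+l$ is a permutation. As $\Phi$ is bounded and Lipschitz,
\[\Delta_k=\sum_l\varpi(E_l)\big(D(x^+_{k+l})-D(x^-_{k+l})\big)+O(\ep)=-\kappa\,\varpi((0,1))+O(\ep)\]
for \emph{every} $k$. For small $\ep$, \eqref{eq:cross} holds for all types.
\end{proof}

\subsection{Realization by private costs}
\begin{proposition}\label{prop:real}
Suppose a track game for $(\Phi,\varpi)$ has two strict equilibria. In each of the following cases there is a quadratic single switch environment, with smooth $V$ and $h$, that has two equilibria and the stated properties.
\begin{enumerate}[label=(\roman*)]
\item If $(\Phi,\varpi)=(G,\varpi_\ell)$ with $\ell\ge0$, then $\la T=\ell$ and $V$ does not depend on time.
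\item If $(\Phi,\varpi)=(F,ds)$ and $G=0$, then $\la=0$ and $V$ does not depend on time.
\item If $(\Phi,\varpi)=(F,ds)$, then $\la=0$ and $\si$ is any prescribed positive number.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction.} Take $m_0=\sum_km_k\delta_{z_k(0)}$. The reduced problem splits into one problem for each type. Choose $\chi\in C_c^\infty(\R^d)$ equal to $b_k^\pm$ near $z_k^\pm(1)$, and set
\[\cd(x,\nu)=\cc_{\Phi,\varpi}(x,\nu)+\chi(x_1).\]
This function is bounded, and Lipschitz with some constant $C_0$. There are $\kappa,\rho>0$ such that, for each of the two strict equilibria $a$ and all $k$,
\begin{equation}\label{eq:gap}
\cd(z_k^{-a_k},\nu)\ge\cd(z_k^{a_k},\nu)+\kappa\qquad\text{whenever }\dd(\nu,\nu^a)\le\rho.
\end{equation}
The two balls are disjoint, since some type has opposite preferences on them. By Proposition~\ref{prop:fix}, it suffices to arrange that the best response of type $k$ to any such $\nu$ satisfies
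\begin{equation}\label{eq:goal}
\E\|X-z_k^{a_k}\|\le\rho .
\end{equation}
For small $\eta>0$, let $A_k^\pm$ be the set of paths from $z_k(0)$ at distance less than $\eta$ from $z_k^\pm$. We take $\eta$ so small that the closed $\eta$-balls around the endpoints of the routes are disjoint.

\emph{Step 2: An autonomous action with two minimizers.} In case (ii) put $\ell=0$. Using tubular neighborhoods of the tracks, choose $\phi\in C_c^\infty(\R^d)$ with
\[\phi(z_k(r))=\int_0^r|\dot z_k|^2,\qquad\nabla\phi(z_k(r))=\dot z_k(r),\qquad r\in[-1,1].\]
For bounded continuous $v,w$ and an $H^1$ path $y$ from $z_k(0)$, let
\[\ci_{v,w}(y)=\int_0^1e^{-\ell s}\big(\tfrac12|\dot y_s|^2+v(y_s)\big)ds+e^{-\ell}w(y_1).\]
Take $v_0=\frac12|\nabla\phi|^2-\ell|\phi|$ and $w_0=-|\phi|$. Differentiating $e^{-\ell s}|\phi(y_s)|$, with the convention $\sgn0=1$, we get
\[\ci_{v_0,w_0}(y)=\tfrac12\int_0^1e^{-\ell s}\big|\dot y_s-\sgn(\phi(y_s))\nabla\phi(y_s)\big|^2ds.\]
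If this vanishes, then $|\phi(y_s)|$ has derivative $|\nabla\phi(y_s)|^2$, which is positive near $s=0$. So $\phi(y_s)$ has a constant sign for $s>0$, and $y$ solves one of the two gradient flows. The zeros of $\ci_{v_0,w_0}$ are therefore exactly $z_k^+$ and $z_k^-$. By weak compactness in $H^1$ and lower semicontinuity, there is $g>0$ such that $\ci_{v_0,w_0}\ge g$ outside $A_k^+\cup A_k^-$, for all $k$.

Choose $v,\tilde w\in C_c^\infty$ within $g/10$ of $v_0,w_0$. The numbers $e_k^\pm=\inf_{A_k^\pm}\ci_{v,\tilde w}$ lie in $[-g/5,g/5]$. Define $w\in C_c^\infty$ so that $e^{-\ell}(\tilde w-w)$ is bounded by $g/5$ and equals $e_k^\pm$ on the $\eta$-ball around $z_k^\pm(1)$. Then $\ci=\ci_{v,w}$ satisfies
\begin{equation}\label{eq:I}
\inf_{A_k^+}\ci=\inf_{A_k^-}\ci=0,\qquad\ci\ge g/2\ \text{ outside }A_k^+\cup A_k^-.
\end{equation}

\emph{Step 3: Cases (i) and (ii).} Let $\Theta=1$ in case (i) and $\Theta=T$ in case (ii). Set
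\[\la=\ell/T,\qquad\si=T^2,\qquad V(\cdot,0)=T^{-2}v,\qquad h(\cdot,0)=T^{-1}w+e^\ell\Theta\chi,\]
and let $T\to0$ with $\eta$ fixed. Write $Y=X-\si W$. Replacing $X$ by $Y$ changes \eqref{eq:J0} by $O(T^{-1}\si\sqrt T)=o(\Theta)$. By \eqref{eq:CF} and \eqref{eq:CG}, the cost of type $k$ divided by $\Theta$ is therefore
\[\E\big[(T\Theta)^{-1}\ci(Y)+\cd(Y,\nu)\big]+o(1),\]
uniformly in the control and in $\nu$. Compare the best response with a deterministic path in $A_k^{a_k}$ on which $\ci\le(T\Theta)^2$. This gives
\begin{equation}\label{eq:comp}
\E\big[(T\Theta)^{-1}\ci(Y)+\cd(Y,\nu)\big]\le\cd(z_k^{a_k},\nu)+C_0\eta+o(1).
\end{equation}
As $\cd$ is bounded, $\E\,\ci(Y)\to0$. Hence $\E\|Y\|^2$ stays bounded, and \eqref{eq:I} shows that $\PP(Y\notin A_k^+\cup A_k^-)\to0$. Now drop the nonnegative first term in \eqref{eq:comp} and use \eqref{eq:gap}:
\[\kappa\,\PP(Y\in A_k^{-a_k})\le2C_0\eta+o(1).\]
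Thus $\E\|X-z_k^{a_k}\|\le C\eta+o(1)$, with $C$ independent of $\eta$. Choosing $\eta$ and then $T$ gives \eqref{eq:goal}.

\emph{Step 4: Case (iii).} Let $\mathcal T\subset[0,1]\times\R^d$ be the union of the closed tubes of radius $r$ around the graphs of the routes. The routes are disjoint except for their starting points. So for small $r$, every continuous path from $z_k(0)$ with graph in $\mathcal T$ belongs to $A_k^+\cup A_k^-$. Let $B_k^\pm\subset A_k^\pm$ be the two sets of such paths. They have positive probabilities $p_k^\pm$ under $\WW_{z_k(0)}$.

Let $\chi_0\ge0$ be smooth, constant outside a compact set, and zero exactly on $\mathcal T$. Let $\chi_1\in C_c^\infty$ equal $\log p_k^\pm$ on the $\eta$-ball around $z_k^\pm(1)$. Set
\[V(t,x,0)=\Lambda\chi_0(t/T,x),\qquad h(\cdot,0)=T\chi+\si^2\chi_1.\]
By \eqref{eq:gibbs}, \eqref{eq:CF} and \eqref{eq:gap}, the best response satisfies
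\[\frac{\PP(X\in B_k^{-a_k})}{\PP(X\in B_k^{a_k})}\le\exp\Big(-\si^{-2}\big(T(\kappa-2C_0\eta)-2\sup|G|\big)\Big).\]
For fixed $T$, dominated convergence in \eqref{eq:gibbs} shows that $\E[(1+\|X\|)\mathbf 1_{\{X\notin B_k^+\cup B_k^-\}}]\to0$ as $\Lambda\to\infty$. This is uniform in $\nu$ because $\cc$ is bounded. Choosing $\eta$ small, then $T$ large, and then $\Lambda$ large gives \eqref{eq:goal}.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:LL}
Let $d\ge2$ and assume Hypothesis~\ref{hyp:B}. Every quadratic environment has exactly one equilibrium if and only if $F$ and $G$ are monotone. More precisely:
\begin{enumerate}[label=(\alph*)]
\item Suppose $F$ is not monotone. For every $\si>0$ there is a quadratic environment without switching, with noise level $\si$, that has two equilibria. If $G=0$, there is also such an environment with time-independent $V$, for some $\si>0$.
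\item Suppose $G$ is not monotone. For every $p\in(0,1)$ there is a quadratic single switch environment, with time-independent $V$ and $\PP(\tau\le T)=p$, that has two equilibria.
\end{enumerate}
In these environments $V$ and $h$ are smooth with bounded derivatives.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. For (a), combine Lemma~\ref{lem:carousel} with cases (iii) and (ii) of Proposition~\ref{prop:real}. For (b), use case (i) with $\ell=-\log(1-p)$.
\end{proof}

\begin{remark}
The noise level cannot be prescribed in (b). If $F=0$, the second inequality in \eqref{eq:stab} and Pinsker's inequality give $\si^2\ch\le2\Lip(G)\ch$ for any two equilibria. So there is at most one when $\si^2>2\Lip(G)$.
\end{remark}

\section{Terminal Couplings without Regime Switching}\label{sec:det}
We now show that the switch in Theorem~\ref{thm:LL}(b) is needed, by finding the exact condition in its absence.

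\subsection{Assumptions}
\begin{hypothesis}\label{hyp:D}
Hypothesis~\ref{hyp:B} holds and $F=0$. There is a bounded Lipschitz function $K$ on $\R^d\times(\cp,d_{BL})\times\R^d$ such that
\[G(x,\mu')-G(x,\mu)=\int_0^1\!\!\int K\big(x,(1-s)\mu+s\mu',y\big)\,(\mu'-\mu)(dy)\,ds.\]
\end{hypothesis}

For two pairs of points $e=(x,x')$ and $f=(y,y')$, define the second difference
\[\mathsf M_\mu(e,f)=K(x,\mu,y)-K(x,\mu,y')-K(x',\mu,y)+K(x',\mu,y').\]
We consider the condition
\begin{equation}\label{eq:det}\tag{Det}
\det\big(\mathsf M_\mu(e_k,e_l)\big)_{k,l=1}^n\ge0\qquad\text{for all $\mu$, all $n$ and all pairs }e_1,\dots,e_n.
\end{equation}
The usual infinitesimal form of monotonicity says that these matrices have nonnegative symmetric part. It therefore implies \eqref{eq:det}.

\subsection{The determinant criterion}
\begin{theorem}\label{thm:det}
Assume Hypothesis~\ref{hyp:D}. If \eqref{eq:det} holds, every quadratic environment without switching has exactly one equilibrium. If $d\ge2$ and \eqref{eq:det} fails, some quadratic environment without switching, with time-independent $V$, has two equilibria.
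\end{theorem}

\begin{proof}
\emph{Step 1: Sufficiency.} Let $\pi_0(x_0,dy)$ be the optimal law of $X_T$ given $X_0=x_0$ when $G$ is absent. For $\gamma\in C_b(\R^d)$, let $\pi_\gamma(x_0,\cdot)$ be the probability proportional to $e^{-\gamma}\pi_0(x_0,\cdot)$. Put $\mu[\gamma]=\int\pi_\gamma(x_0,\cdot)\,m_0(dx_0)$. By \eqref{eq:gibbs}, equilibria correspond bijectively to the solutions of
\begin{equation}\label{eq:fp}
\gamma=\Psi(\theta,\gamma):=G(\cdot,\mu[\theta\gamma])
\end{equation}
at $\theta=\si^{-2}$.

The map $\gamma\mapsto\mu[\gamma]$ is smooth for the total variation norm, so $\Psi$ is $C^1$ from $\R\times C_b$ to $C_b$. It is bounded. It is also compact: the bound $\mu[\gamma]\le e^{2\sup|\gamma|}\mu[0]$ gives tightness, and $\mu\mapsto G(\cdot,\mu)$ is continuous from $d_{BL}$ to $C_b$.

Fix $\theta\ge0$ and $\gamma$. Let $\mu=\mu[\theta\gamma]$, and let $\Pi=\int\pi_{\theta\gamma}(x_0,\cdot)^{\otimes2}\,m_0(dx_0)$. The derivative of $\pi_{\theta\gamma}$ is a covariance, which we write using two independent copies. This gives
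\[D_\gamma\Psi\,\psi(x)=-\frac\theta2\int\big(K(x,\mu,y)-K(x,\mu,y')\big)\big(\psi(y)-\psi(y')\big)\,\Pi(dy,dy').\]
Suppose $\psi=D_\gamma\Psi\,\psi$. Then $\hat\psi(y,y')=\psi(y)-\psi(y')$ solves
\[\hat\psi(e)+\frac\theta2\int\mathsf M_\mu(e,f)\,\hat\psi(f)\,\Pi(df)=0.\]
By \eqref{eq:det}, the Fredholm determinant of this equation satisfies
\[1+\sum_{n\ge1}\frac{(\theta/2)^n}{n!}\int\det\big(\mathsf M_\mu(e_k,e_l)\big)_{k,l=1}^n\,\Pi(de_1)\cdots\Pi(de_n)\ \ge\ 1.\]
An integral equation with bounded kernel and nonzero Fredholm determinant has no nontrivial bounded homogeneous solution \cite{Fredholm}. Thus $\hat\psi=0$, and so $\psi=D_\gamma\Psi\,\psi=0$. As $D_\gamma\Psi$ is compact, $\mathrm{Id}-D_\gamma\Psi$ is invertible.

The solutions of \eqref{eq:fp} with $\theta\in[0,\si^{-2}]$ form a compact set. By the implicit function theorem, their number is finite and locally constant in $\theta$. At $\theta=0$ it is one.

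\emph{Step 2: Necessity.} Suppose $\mathsf M=(\mathsf M_\mu(e_k,e_l))$ has negative determinant, where $e_k=(y_k,y_k')$. By continuity we may assume that $\mu$ is finitely supported and charges all these points. The matrix has a negative real eigenvalue, with a real eigenvector $v$. Delete the pairs with $v_k=0$, and exchange $y_k$ and $y_k'$ when $v_k<0$. Then $v_k>0$ and $(\mathsf Mv)_k<0$ for all remaining $k$.

For small $\ep>0$, put $\mu^-=\mu$ and $\mu^+=\mu+\ep\sum_kv_k(\delta_{y_k}-\delta_{y_k'})$. Then
\begin{equation}\label{eq:cross2}
G(y_k,\mu^+)-G(y'_k,\mu^+)-G(y_k,\mu^-)+G(y'_k,\mu^-)=\ep(\mathsf Mv)_k+o(\ep)<0.
\end{equation}
Fix such an $\ep$ and build a track game for $(G,\delta_1)$. For each $k$, take a type of weight $\ep v_k$ whose routes $+$ and $-$ end near $y_k$ and $y_k'$. For each atom of $\mu-\ep\sum_kv_k\delta_{y_k'}$, take a further type of the same weight whose route $+$ ends near the atom. Give its route $-$ a toll so large that $+$ is always preferred.

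Consider the two profiles in which the further types play $+$ and the others all play the same sign. If the endpoints are close enough to their targets, \eqref{eq:cross2} implies \eqref{eq:cross}. Both profiles are then strict equilibria for suitable tolls. Apply Proposition~\ref{prop:real}(i) with $\ell=0$.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $d\ge2$, let $\varphi\in C_b^\infty(\R^d)$ be nonconstant, and let $F=0$ and $G(x,\mu)=\varphi(x)\int e^{\varphi}d\mu$. For every $p\in(0,1)$ there are two time-homogeneous quadratic regimes, a horizon, a noise level and an initial law with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every deterministic Borel schedule of the two regimes gives exactly one equilibrium.
\item A single switch at an exponential time $\tau$ with $\PP(\tau\le T)=p$ gives at least two.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\mathsf M_\mu(e,f)=(\varphi(x)-\varphi(x'))(e^{\varphi(y)}-e^{\varphi(y')})$. Its matrices have rank at most one and nonnegative diagonal, so \eqref{eq:det} holds. A deterministic schedule defines an environment without switching, so (i) holds for any two quadratic regimes by Theorem~\ref{thm:det}.

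Next take $\varphi(x)<\varphi(y)$, and a point $z$ where $\varphi$ is slightly above their average. For $\mu=\frac12(\delta_x+\delta_y)$ and $\mu'=\delta_z$ we have $\int\varphi\,d(\mu-\mu')<0<\int e^\varphi d(\mu-\mu')$. So $G$ is not monotone, and Theorem~\ref{thm:LL}(b) supplies the regimes in (ii).
\end{proof}

\section{Convex Environments and Displacement Monotonicity}\label{sec:convex}
Hypothesis~\ref{hyp:C} is in force in this section. A convex cost cannot confine a player to two routes. We shall confine each player to a segment of routes, and make the two ends of the segment equilibria.

\subsection{A segment of routes}
\begin{lemma}\label{lem:ribbon}
Let $d\ge2$ and let $\varpi$ be $ds$ or $\varpi_\ell$ with $\ell>0$. Suppose $\Phi\in\{F,G\}$ is not displacement monotone. There are smooth paths $z_k,\zeta_k:[0,1]\to\R^d$, $k=1,\dots,n$, with the following properties.
\begin{enumerate}[label=(\roman*)]
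\item At every time the $z_k$ are distinct, and $|\zeta_k|\le\frac13|z_k-z_l|$ for $l\ne k$.
\item Each $\zeta_k$ vanishes exactly at $s=0$ and $s=1$.
\item Put $z_k^a=z_k+a\zeta_k$, $\nu^a_s=\frac1n\sum_k\delta_{z_k^a(s)}$ and $\Gamma_k(a,\bar a)=\cc_{\Phi,\varpi}(z_k^a,\nu^{\bar a})$. Then $\partial_a\Gamma_k(1,1)<\partial_a\Gamma_k(0,0)$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By approximation, displacement monotonicity fails for a pair of variables distributed uniformly on $n$ pairs $(x_k,x_k+\xi_k)$, with the $x_k$ distinct and all $\xi_k\neq0$. The Lipschitz function
\[\psi(r)=\frac1n\sum_k\xi_k\cdot\nabla\Phi\Big(x_k+r\xi_k,\ \frac1n\sum_l\delta_{x_l+r\xi_l}\Big)\]
satisfies $\psi(1)<\psi(0)$, so $\psi'<0$ on a set of positive measure. The points $x_k+r\xi_k$ are distinct for all but finitely many $r$. After moving the $x_k$ along the $\xi_k$, we may assume $\psi'(0)<0$.

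For $d\ge2$, the open set of configurations $(z_k,\zeta_k)_k$ with distinct $z_k$ and nonzero $\zeta_k$ is connected. Take a smooth curve in it that visits the $n$ cyclic shifts $(x_{k+l},\xi_{k+l})_k$. Extend the curve at both ends by shrinking all $\zeta_k$ to zero. Choose $\eta>0$ so small that $\psi(\eta)<\psi(0)$ and that (i) holds for $\eta\zeta_k$, and replace $\zeta_k$ by $\eta\zeta_k$.

Finally, reparametrize the curve so that it rests at the $l$-th shift during the interval $E_l$ from the proof of Lemma~\ref{lem:carousel}. The range of the curve does not depend on $\ep$. Hence, for every $k$,
\[\partial_a\Gamma_k(1,1)-\partial_a\Gamma_k(0,0)=\eta\big(\psi(\eta)-\psi(0)\big)\varpi((0,1))+O(\ep),\]
which is negative for small $\ep$.
\end{proof}

\subsection{Realization by a convex Lagrangian}
\begin{proposition}\label{prop:convex}
Let $d\ge2$. If $F$ or $G$ is not displacement monotone, some convex single switch environment has two equilibria.
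\end{proposition}

\begin{proof}
\emph{Step 1: Strict preferences.} If $F$ fails the condition, take $(\Phi,\varpi)=(F,ds)$, $\la=0$ and $T=1$. Otherwise take $(\Phi,\varpi)=(G,\varpi_1)$ and $\la=1/T$, with $T$ to be chosen. Apply Lemma~\ref{lem:ribbon}, and choose $b_k$ such that
\[\partial_a\Gamma_k(1,1)+b_k<0<\partial_a\Gamma_k(0,0)+b_k.\]
Let $\cd_k(x,\nu)=\cc(x,\nu)+\int_0^T\upsilon_k\cdot(x-z_k)\,dt$, where $\upsilon_k=b_k\zeta_k/\int_0^T|\zeta_k|^2dt$. The added term equals $b_ka$ on the path $z_k^a$.

Replace the two derivatives above by difference quotients over $[-\ep,0]$ and $[1,1+\ep]$, with $\ep$ small. The strict inequalities persist when $\cc_{\Phi,\varpi}$ is replaced by $\cc$. In the first case this follows from \eqref{eq:CF} and $\zeta_k(1)=0$. In the second it follows from \eqref{eq:CG} for a small $T$, which we now fix. The inequalities also persist for flows near $\nu^0$ and $\nu^1$ respectively. Since $\cd_k$ is convex in $x$, we obtain $\kappa>0$ and $0<\rho<\dd(\nu^0,\nu^1)/2$ such that
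\begin{equation}\label{eq:strict}
\cd_k(z_k^a,\nu)\ge\cd_k(z_k^{\bar a},\nu)+\kappa|a-\bar a|
\end{equation}
for all $a\in[0,1]$, $\bar a\in\{0,1\}$, $\dd(\nu,\nu^{\bar a})\le\rho$ and $\si\le1$. From now on paths are parametrized by $t\in[0,T]$.

\emph{Step 2: A convex penalty.} Let $S_k(t)\subset\R^{2d}$ be the segment $\{(z_k^a(t),\dot z_k^a(t)):a\in[0,1]\}$, and set
\[\ce_k(x,\al)=\int_0^T\dist^2\big((x_t,\al_t),S_k(t)\big)\,dt.\]
Let $y$ be an $H^1$ path from $z_k(0)$. If $\ce_k(y,\dot y)=0$, then $y=z_k+a(t)\zeta_k$ and $\dot y=\dot z_k+a(t)\dot\zeta_k$. Since $\zeta_k\ne0$ on $(0,T)$, the function $a$ is locally absolutely continuous there and $\dot a=0$. So $y$ is one of the routes $z_k^a$.

By weak compactness and lower semicontinuity, paths with $\ce_k(y,\dot y)\to0$ approach the set of these routes uniformly. Also $\|y\|^2\le C(1+\ce_k(y,\dot y))$. Together these give, for each $\ep>0$, a constant $C_\ep$ with
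\begin{equation}\label{eq:near}
\min_{a\in[0,1]}\|y-z_k^a\|^2\le\ep+C_\ep\,\ce_k(y,\dot y).
\end{equation}

\emph{Step 3: One Lagrangian for all types.} We add to the $k$-th penalty the total derivative of an affine function, and take the maximum over $k$. For $\beta,\Lambda>0$ let
\begin{gather*}
w_k(t,x)=e^{-\beta t}\big(z_k(t)\cdot x-\tfrac12|z_k(t)|^2\big),\\
L_k(t,x,\al)=\Lambda\Big(-\partial_tw_k-\al\cdot\nabla w_k+e^{-\beta t}\dist^2\big((x,\al),S_k(t)\big)\Big)+\upsilon_k(t)\cdot(x-z_k(t)).
\end{gather*}
The functions $\bar L=\max_kL_k$ and $\bar h=\Lambda\max_kw_k(T,\cdot)$ are convex. For $(x,\al)\in S_k(t)$ and $l\ne k$,
\[\Lambda^{-1}e^{\beta t}(L_k-L_l)\ge\tfrac\beta2\big(|x-z_l|^2-|x-z_k|^2\big)-C-Ce^{\beta T}\Lambda^{-1},\]
with $C$ independent of $\beta$ and $\Lambda$. By Lemma~\ref{lem:ribbon}(i), the bracket is at least $\frac13|z_k-z_l|^2$. Fix $\beta$ large. Then $\bar L=L_k$ on $S_k(t)$ for all $\Lambda\ge e^{\beta T}$. Likewise $\bar h=\Lambda w_k(T,\cdot)$ at $z_k(T)$.

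Let $\bar L^\si,\bar h^\si$ be mollifications in $(x,\al)$ by an even nonnegative kernel at scale $\si$. Define
\[L(t,x,\al,0)=e^{\la t}\big(\bar L^\si+\si|\al|^2\big),\qquad h(x,0)=e^{\la T}\bar h^\si.\]
Both $\bar h$ and $\bar L-\Lambda e^{-\beta t}|(x,\al)|^2$ are globally Lipschitz in $(x,\al)$. So the mollifications have bounded second derivatives, and the environment is convex. By convexity they lie above $\bar L$ and $\bar h$, and they exceed them by at most $C_\Lambda\si$.

\emph{Step 4: Invariance of the balls.} Fix $\bar a\in\{0,1\}$ and $\nu$ with $\dd(\nu,\nu^{\bar a})\le\rho$. Since $w_k$ is affine in $x$, It\^o's formula shows that the reduced cost of any control of type $k$ is at least
\[\Lambda w_k(0,z_k(0))+\E\big[\Lambda e^{-\beta T}\ce_k(X,\al)+\cd_k(X,\nu)\big].\]
By Step 3, the deterministic control $\dot z_k^{\bar a}$ costs at most $\Lambda w_k(0,z_k(0))+\cd_k(z_k^{\bar a},\nu)+C_\Lambda\si$. Choose $\si=\si(\Lambda)\le1/\Lambda$ so that $C_\Lambda\si\le1/\Lambda$. The best response then satisfies
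\begin{equation}\label{eq:comp2}
\E\big[\Lambda e^{-\beta T}\ce_k(X,\al)+\cd_k(X,\nu)\big]\le\cd_k(z_k^{\bar a},\nu)+1/\Lambda .
\end{equation}

Let $\Lambda\to\infty$; all limits below are uniform in $\nu$. With $Y=X-\si W$ we have $\ce_k(Y,\dot Y)\le2\ce_k(X,\al)+2T\si^2\|W\|^2$. In particular $\E\|X\|^2\le C(1+\E\,\ce_k(X,\al))$. Since $\cd_k(x,\nu)\ge-C(1+\|x\|^2)$, inequality \eqref{eq:comp2} forces $\E\,\ce_k(X,\al)\to0$.

By \eqref{eq:near}, there is a random variable $a\in[0,1]$, depending on $\Lambda$, with $\E\|X-z_k^a\|^2\to0$. By Lemma~\ref{lem:short}, the local Lipschitz constant of $\cd_k(\cdot,\nu)$ grows at most linearly. Hence \eqref{eq:comp2} gives
\[\E\,\cd_k(z_k^a,\nu)\le\cd_k(z_k^{\bar a},\nu)+o(1).\]
Now \eqref{eq:strict} yields $\E|a-\bar a|\to0$, and so $\E\|X-z_k^{\bar a}\|\to0$.

Take $m_0=\frac1n\sum_k\delta_{z_k(0)}$. For large $\Lambda$, the map $\mathcal B$ preserves the balls of radius $\rho$ around $\nu^0$ and $\nu^1$. Proposition~\ref{prop:fix} completes the proof.
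\end{proof}

\begin{theorem}\label{thm:disp}
Let $d\ge2$ and assume Hypothesis~\ref{hyp:C}. Every convex environment has exactly one equilibrium if and only if $F$ and $G$ are displacement monotone. If one of them is not, there are two equilibria in a convex environment with at most two regimes and at most one switch.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:convex}. For sufficiency, let $\mu^\al$ be the conditional flow generated by $\al\in\mathbb A$, and let $\mathcal A(\al)\in\mathbb A$ be the gradient of $J(\cdot\,;\mu^\al)$ at $\al$. By convexity, the equilibria are the zeros of $\mathcal A$. The map $\mathcal A$ is Lipschitz, because $W_1(\mu^\al_t,\mu^{\al'}_t)\le\E[|X_t-X'_t|\mid\cf^I_t]$.

Write $[\,\cdot\,]$ for the difference between a quantity evaluated along $\al$ and along $\al'$. Then
\begin{multline*}
\langle\mathcal A(\al)-\mathcal A(\al'),\al-\al'\rangle=\E\int_0^T\Big([\nabla_{(x,\al)}L]\cdot[(X_t,\al_t)]+[\nabla F]\cdot[X_t]\Big)dt\\
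+\E\Big(\big([\nabla h]+[\nabla G]\big)\cdot[X_T]\Big).
\end{multline*}
The terms in $F$ and $G$ have nonnegative expectation, by displacement monotonicity applied conditionally on the chain. The remaining terms contribute at least $2\delta\|\al-\al'\|^2$. So $\mathcal A$ is Lipschitz and strongly monotone. Hence $\mathrm{Id}-\ep\mathcal A$ is a contraction for small $\ep$, and $\mathcal A$ has exactly one zero.
\end{proof}

\section{Conclusion}
For couplings that are Lipschitz in the law, and in dimension at least two, we have identified the interactions that give a unique equilibrium regardless of the rest of the model. With regime switching, the answer is Lasry--Lions monotonicity for bounded couplings in quadratic environments, and displacement monotonicity for convex couplings in convex environments. Within these classes, a uniqueness theorem that goes beyond the corresponding condition must use information about the horizon, the noise, the initial law, the chain or the private costs. For differentiable terminal couplings in quadratic environments, removing the chain changes the answer to the determinant condition \eqref{eq:det}.

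Our constructions need room for the routes of different players to pass one another. They do not apply when $d=1$, and the exact conditions in that case are not determined here. Local couplings and interactions through the dynamics are also outside the scope of our results.

\end{document}
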